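\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Pixel Exchange: Nearly Optimal Masks for\\ Diffusion Based Image Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion based image compression stores gray values on a small set of pixels, the mask, and recovers the other pixels by Laplace interpolation. Choosing the mask and its gray values is a non-convex problem. The known methods, among them iPiano, give no guarantee relative to the global optimum. We show that sufficiently large local exchanges come arbitrarily close to it. If a mask of $n$ pixels cannot be improved by exchanging at most $r$ of them, then its error is at most that of the best mask with $(1-C/\sqrt r)\,n$ pixels. The constant $C$ is absolute, nothing is assumed about the image, and the order $1/\sqrt r$ is sharp. We derive this from an abstract theorem for matrices with a splitting property, which we then establish for the Laplacian. The analysis also gives a linear rate. Consequently, for each fixed $\eps>0$, one can find in polynomial time at most $(1+\eps)k$ pixels that reconstruct the image at least as well as the best $k$ pixels. For $\eps=0$ the problem is NP-hard, even for images with three gray values.
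\end{abstract}

\noindent\textbf{Key words.} non-convex optimization, diffusion based image compression, inpainting mask, local search, global optimality, approximation scheme

\section{Introduction}

Non-convex models often describe an imaging task better than convex ones. The price is that an algorithm is usually only known to reach a critical point, whose quality remains unknown. A prominent example is the choice of data in diffusion based image compression \cite{Galic,Mainberger}. The decoder is very simple, as it solves the Laplace equation with prescribed values on a mask. The quality of the result therefore depends entirely on how well the encoder chooses the mask and the values.

Let $u^0\in\R^N$ be an image and $L$ the discrete Laplacian. The decoder can produce an image $u$ from a mask $K$ exactly when $Lu$ vanishes outside $K$. With a budget of $k$ pixels, the encoder thus faces the problem
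\begin{equation}\label{eq:problem}
  e_k:=\min_{u\in\R^N}\ \|u-u^0\|^2\quad\text{s.t.}\quad \|Lu\|_0\le k\,,
\end{equation}
where $\|\cdot\|_0$ counts non-zero entries.

Ochs, Chen, Brox, and Pock \cite[Section 5.2.2]{iPiano} use this task to demonstrate their algorithm iPiano. They minimize a continuous surrogate energy, optimize the gray values on the resulting mask, and report its density and error. They reach a lower energy than the preceding method \cite{HSW}, with slightly fewer pixels and a slightly larger error. Such a comparison cannot tell whether either mask is close to optimal, or whether nearly optimal masks can be computed at all.

We study these questions through \emph{pixel exchange}. Informally, its update is
\[
  K^{i+1}=\text{the best mask obtained from $K^i$ by moving at most $r$ pixels}\,,
\]
where every candidate is evaluated with optimal gray values. It is not obvious that this should work. Each stored pixel influences the whole image, and a good reconstruction may rely on delicate cancellations between many of them. Indeed, we will see that for $r\le2$ a locally optimal mask of arbitrarily many pixels can be worse than a mask of five pixels.

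\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, states that every mask of $n$ pixels that is locally optimal for exchanges of $r$ pixels has error at most $e_k$, provided that
\[
  k\le(1-C_0/\sqrt r)\,n\,.
\]
The constant $C_0$ depends neither on the image, nor on its size, nor on the mask density. There is no loss in the error, only a small fraction of additional pixels. Pixel exchange approaches this level at a linear rate from every initial mask, which yields a polynomial time approximation scheme (Theorem~\ref{thm:rate}).

Two lower bounds complete the picture. The order $1/\sqrt r$ cannot be improved (Theorem~\ref{thm:sharp}), and solving \eqref{eq:problem} exactly is NP-hard (Theorem~\ref{thm:hard}).

The key step is a property of the Laplacian (Proposition~\ref{prop:split}). An image with $p$ sources can be written as a sum of two images that each carry about half of the sources and that hardly cancel each other. This requires only $O(\sqrt p)$ auxiliary sources.

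\section{Related Work}

\paragraph{Data selection for diffusion based compression}
Belhachmi, Bucur, Burgeth, and Weickert \cite{BBBW} treat the choice of the mask as a continuous shape optimization problem. Their asymptotic analysis suggests a mask density that increases with the modulus of the Laplacian of the image. Mainberger et al.\ \cite{Mainberger} introduce probabilistic sparsification, nonlocal pixel exchange, and gray value optimization. The algorithm studied here is their pixel exchange, with an exhaustive search and with gray value optimization inside the loop.

The optimal control model of \cite{HSW} is the one minimized in \cite{iPiano}. Hoeltgen and Weickert \cite{HW} show that its non-binary mask values play the role of optimized gray values. A survey, which includes the one-dimensional free knot problem, is given in \cite{Survey}. More recent methods use neural networks \cite{Alt} or fast parallel solvers \cite{KCW}. To our knowledge, neither a guarantee relative to the optimum of \eqref{eq:problem} nor a proof of its hardness was available for two-dimensional images.

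\paragraph{Sparse approximation}
For general matrices, sparse approximation is NP-hard \cite{Natarajan}, and so is the analysis form \eqref{eq:problem} \cite{TGP}. Under standard complexity assumptions, sparse approximation stays hard when the sparsity may be exceeded by a large factor \cite{FKT}. Greedy, replacement, and thresholding methods do reach the optimal $k$-sparse error up to a tolerance, if the sparsity is enlarged by a factor that grows at least linearly with a restricted condition number \cite{SSZ,AS}. These results are void for our problem. On a square grid, the ratio $\|u\|^2/\|Lu\|^2$ equals $1/20$ for a single bright interior pixel, and it is of order $N$ for the potential of two distant sources. The restricted condition number is thus of order at least $N$, already at sparsity five.

\paragraph{Local search and separators}
Separator theorems show that local search is an approximation scheme for many geometric problems. This idea is due to Mustafa and Ray \cite{MR} and to Chan and Har-Peled \cite{CH}. Closest to our statement is the result of Cohen-Addad and Mathieu \cite{CM} on clustering with $(1+\eps)k$ centers. Jartoux and Mustafa \cite{JM} prove that the loss $1/\sqrt r$ is sharp for several packing and covering problems. We follow the same plan, namely to cut the difference between two solutions into small pieces. In those problems each constraint or client is served by a single element of the solution. In ours all sources interact, and controlling this interaction is the new part of the proof.

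\section{An abstract convergence result}\label{sec:abstract}

\subsection{Preliminaries}
We identify $\R^N$ with the functions on a set $\Omega$ of $N$ pixels. The Euclidean norm is $\|v\|$, and $\|v\|_S$ is the norm of the restriction to $S\subset\Omega$. For a weight function $\nu$ we write $\nu(S):=\sum_{x\in S}\nu(x)$. In this section, $u^0\in\R^N$ is fixed and $L$ is an arbitrary real $N\times N$ matrix.

\begin{definition}[mask, error]
A \emph{mask} is a set $K\subset\Omega$. Its \emph{error} is
\[
  e(K):=\min_{u\in V_K}\|u-u^0\|^2\,,\qquad V_K:=\{u\in\R^N:\ \supp Lu\subset K\}\,,
\]
and the minimizer is its \emph{reconstruction}. Thus $e_k=\min_{|K|=k}e(K)$.
\end{definition}

\begin{definition}[exchange, stationary mask]
An \emph{$r$-exchange} of $K$ is a mask $K'$ with $|K'|=|K|$ and $|K'\setminus K|\le r$. The mask $K$ is \emph{$r$-stationary} if none of its $r$-exchanges has a smaller error.
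\end{definition}

\subsection{Descent result for matrices with the splitting property}

We say that $L$ has the \emph{splitting property} with constant $\kappa\ge1$ if the following holds. Let $d\in\R^N$, $P:=\supp Ld$, a real number $p\ge\max\{1,|P|\}$, and $\nu\colon P\to[-1,1]$ be given. Then there are a decomposition $d=d^++d^-$, a partition $P=P^+\cup P^-$, and a set $W\subset\Omega$ such that
\begin{enumerate}
\item[(H1)] $\|d^+\|^2+\|d^-\|^2\le(1+\kappa/\sqrt p)\,\|d\|^2$;
\item[(H2)] $|W|\le\kappa\sqrt p$, and $Ld^\pm=\one_{P^\pm}Ld$ outside $W$;
\item[(H3)] $\big||P^\pm|-\frac12|P|\big|\le\kappa\sqrt p$ and $\big|\nu(P^\pm)-\frac12\nu(P)\big|\le\kappa\sqrt p$.
\end{enumerate}

\begin{remark}
We think of $d$ as a large change of the current reconstruction. Condition~H1 ensures that the two halves, applied separately, gain almost as much in total as $d$ does. Conditions~H2 and~H3 ensure that they have about the same size and about the same effect on the number of stored pixels.
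\end{remark}

\begin{lemma}\label{lem:pieces}
Let $L$ have the splitting property. Fix $u\in\R^N$ and set $\gamma(v):=\|L(u+v)\|_0-\|Lu\|_0$. Let $\|Ld\|_0\le p$, and let $J\ge1$ be a power of two with $q:=p/J\ge400\kappa^2$. Then $d=d_1+\dots+d_J$, where
\begin{gather*}
  \|Ld_j\|_0\le q+20\kappa\sqrt q\le2q\,,\qquad \gamma(d_j)\le\gamma(d)/J+20\kappa\sqrt q\,,\\
  \sum_{j=1}^J\|d_j\|^2\le(1+2\kappa/\sqrt q)\,\|d\|^2\,.
\end{gather*}
\end{lemma}
\begin{proof}
We use induction on $J$, the case $J=1$ being trivial. Take the decomposition for $J/2$, in which $2q$ replaces $q$. Each of its pieces $v$ has $\|Lv\|_0\le4q$. We split $v$ with the parameter $4q$ and the weights
\[
  \nu:=\one_{\supp L(u+v)}-\one_{\supp Lu}\,.
\]
These vanish outside $P=\supp Lv$ and sum to $\gamma(v)$. By H2, a pixel $x\notin W$ contributes $\one_{P^\pm}(x)\nu(x)$ to $\gamma(v^\pm)$. For $x\in W$ the contribution differs from this value by at most one. Hence H2 and H3 give
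\[
  \|Lv^\pm\|_0\le\tfrac12\|Lv\|_0+4\kappa\sqrt q\,,\qquad \gamma(v^\pm)\le\tfrac12\gamma(v)+4\kappa\sqrt q\,.
\]
The first two claims follow from $10\sqrt2+4\le20$. The last one follows from H1, because $(1+\sqrt2s)(1+s/2)\le1+2s$ for $s=\kappa/\sqrt q\le1/20$.
\end{proof}

The next theorem bounds the available descent from below by the gap to the optimal value. It plays the role of a global {\L}ojasiewicz inequality.

\begin{theorem}[Descent towards the global optimum]\label{thm:abstract}
Let $L$ have the splitting property with constant $\kappa$. Let $|K|=n\ge r\ge1$ and $1\le k\le(1-500\kappa/\sqrt r)\,n$. If $e(K)>e_k$, then $K$ has an $r$-exchange $K'$ with
\[
  e(K)-e(K')\ \ge\ \frac r{32n}\,\big(e(K)-e_k\big)\,.
\]
\end{theorem}
\begin{proof}
The assumptions imply $\sqrt r>500\kappa$. Let $u$ be the reconstruction of $K$, let $u^*$ solve \eqref{eq:problem}, and set $d:=u^*-u$. Then $\|Ld\|_0\le2n$. For $\eta\ge0$ define
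\[
  \Gamma_\eta(v):=2\scal{u^0-u}{v}-(1+\eta)\|v\|^2\,.
\]
We have $\|u+v-u^0\|^2=e(K)-\Gamma_0(v)$, and so $\Gamma_0(d)=e(K)-e_k>0$.

First, we spend a few pixels to create a margin that absorbs the loss in H1. Choose a power of two $J_1$ with $\sqrt r/(64\kappa)<J_1\le\sqrt r/(32\kappa)$, and set $\eta:=1/(8J_1)$. As $2n/J_1\ge64\kappa\sqrt r\ge400\kappa^2$, Lemma~\ref{lem:pieces} gives $d=\sum_{j=1}^{J_1}c_j$ with $\|Lc_j\|_0\le4n/J_1$ and $\sum_j\|c_j\|^2\le2\|d\|^2$. Therefore
\[
  \frac{1+\eta}{J_1}\sum_j\|d-\tfrac14c_j\|^2
  \le(1+\eta)\Big(1-\frac3{8J_1}\Big)\|d\|^2\le\Big(1-\frac1{4J_1}\Big)\|d\|^2\,.
\]
The average of the vectors $d-\frac14c_j$ is $(1-\frac1{4J_1})d$. Hence one of them, denoted by $d'$, satisfies
\begin{equation}\label{eq:margin}
  \Gamma_\eta(d')\ge\tfrac34\Gamma_0(d)\,,\qquad \|Ld'\|_0\le6n\,,\qquad
  \|L(u+d')\|_0\le k+256\kappa n/\sqrt r\,.
\end{equation}

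Second, we cut $d'$ into small pieces. Choose a power of two $J_2$ with $r/4<q:=6n/J_2\le r/2$, and write $d'=\sum_{j=1}^{J_2}d_j$ by Lemma~\ref{lem:pieces}. Since $2\kappa/\sqrt q\le4\kappa/\sqrt r\le\eta$, we obtain $\sum_j\Gamma_0(d_j)\ge\Gamma_\eta(d')$. As $J_2<24n/r$, some piece has $\Gamma_0(d_j)\ge\frac r{32n}\Gamma_0(d)$.

This piece respects the budget. Indeed, \eqref{eq:margin} and $J_2\sqrt q<12n/\sqrt r$ show that
\begin{align*}
  \|L(u+d_j)\|_0&\le\Big(1-\frac1{J_2}\Big)\|Lu\|_0+\frac1{J_2}\|L(u+d')\|_0+20\kappa\sqrt q\\
  &\le n-\frac1{J_2}\Big(n-k-\frac{(256+240)\kappa n}{\sqrt r}\Big)\le n\,.
\end{align*}
We fill up $\supp L(u+d_j)$ with pixels of $K$ to a mask $K'$ of size $n$. Then $|K'\setminus K|\le\|Ld_j\|_0\le2q\le r$ and $e(K')\le e(K)-\Gamma_0(d_j)$.
\end{proof}

\section{The algorithm -- pixel exchange}\label{sec:alg}

\subsection{The optimization problem}
From now on, $\Omega=\{1,\dots,N_1\}\times\{1,\dots,N_2\}$, and $x\sim y$ means that $x,y\in\Omega$ are horizontal or vertical neighbors. The \emph{star} of a pixel consists of the pixel and its neighbors. Distances between pixels are measured in the maximum norm $|\cdot|_\infty$. We set
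\[
  (Lu)(x):=\sum_{y\sim x}\big(u(y)-u(x)\big)\,,\qquad
  |\nabla u|(x):=\Big(\sum_{y\sim x}\big(u(y)-u(x)\big)^2\Big)^{1/2}.
\]
So $L$ is the five-point Laplacian with reflecting boundary conditions. It is symmetric, its operator norm is at most $8$, and its kernel consists of the constants. In particular, the principal submatrix $(L^2)_{SS}$ is positive definite for every $S\subsetneq\Omega$. For $K\ne\varnothing$, the space $V_K$ has dimension $|K|$ and consists of the Laplace interpolants of all possible gray values on $K$.

The model minimized in \cite{iPiano} is
\begin{equation}\label{eq:surrogate}
  \min_{u,c}\ \tfrac12\|u-u^0\|^2+\lambda\|c\|_1\quad\text{s.t.}\quad c\,(u-u^0)=(1-c)\,Lu\,,
\end{equation}
with pixelwise products. Here $\|c\|_1$ stands in for the number $\|c\|_0$ of stored pixels. Every feasible pair has $u\in V_{\supp c}$. Conversely, let $u\in V_K$. After adding an arbitrarily small constant to $u$, the quotient $c=Lu/(Lu+u-u^0)$ is defined, feasible, and supported in $K$; compare \cite{HW}. With $\|c\|_0$ in place of $\|c\|_1$, the infimum in \eqref{eq:surrogate} is therefore
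\begin{equation}\label{eq:penalized}
  \min_{K\subset\Omega}\ \tfrac12e(K)+\lambda|K|\,,
\end{equation}
which is the penalized form of \eqref{eq:problem}.

\subsection{Preliminaries}
The letters $C$ and $c$ now denote positive absolute constants, which may change from line to line. We need discrete versions of two classical estimates. The first is of Bramble--Hilbert type.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
Let $\mathcal Q$ be a family of disjoint rectangles in $\Omega$ with at most $h$ pixels per side. If $\phi\in\R^N$ vanishes at all their corner pixels, then
\[
  h^{-4}\sum_{Q\in\mathcal Q}|Q|\max_Q\phi^2\le4\|L\phi\|^2\,.
\]
\end{lemma}
\begin{proof}
For a function $\psi$ on $l$ consecutive integers, let $\Pi\psi$ be its affine interpolant at the end points, and $R\psi:=\psi-\Pi\psi$. With $\psi'$ and $\psi''$ denoting first and second differences, we have
\[
  \max|R\psi|\le\sum|\psi'|\qquad\text{and}\qquad\max|R\psi|\le l\sum|\psi''|\,.
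\]
The second bound holds because the first differences of $R\psi$ sum to zero and differ from each other by at most $\sum|\psi''|$.

Let $Q$ have $h_1\times h_2$ pixels. Denote by $\phi_{11}$, $\phi_{12}$, $\phi_{22}$ the second differences of $\phi$ that involve only pixels of $Q$. Let $\Pi_i$ and $R_i$ act in the $i$-th coordinate. We write a given row of $\phi$ as another row plus the difference of the two rows. We apply the second bound to the other row and the first bound to the difference. Averaging over the other row gives
\[
  \max_Q|R_1\phi|\le\frac{h_1}{h_2}\sum|\phi_{11}|+\sum|\phi_{12}|\,,
\]
and symmetrically for $R_2$. As $\Pi_1\Pi_2\phi=0$, we have $\phi=R_1\phi+\Pi_1R_2\phi$ on $Q$. Hence
\[
  \max_Q|\phi|\le\frac{h^2}{|Q|}\Big(\sum|\phi_{11}|+2\sum|\phi_{12}|+\sum|\phi_{22}|\Big)\,.
\]
By the Cauchy--Schwarz inequality, $|Q|\max_Q\phi^2\le4h^4\big(\sum\phi_{11}^2+2\sum\phi_{12}^2+\sum\phi_{22}^2\big)$. It remains to sum over $Q$. With the forward differences $D_1,D_2$ on $\Omega$ we have $L=-D_1^\top D_1-D_2^\top D_2$, so that
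\[
  \|L\phi\|^2=\|D_1^\top D_1\phi\|^2+2\|D_1D_2\phi\|^2+\|D_2^\top D_2\phi\|^2\,.
\]
This expression contains all the squared differences above.
\end{proof}

\begin{lemma}[Caccioppoli inequality]\label{lem:cacc}
Let $h\ge1$ be an integer, and let $\Sigma\subset\Omega$ contain all pixels within distance $2h$ of a set $Z\subset\Omega$. Then, for all $\phi\in\R^N$,
\[
  \big\||\nabla\phi|\big\|_Z^2\le2\|\phi\|_\Sigma\|L\phi\|_\Sigma+4h^{-2}\|\phi\|_\Sigma^2\,.
\]
\end{lemma}
\begin{proof}
Set $\zeta:=\min\{1,\max\{0,2-\dist(\cdot,Z)/h\}\}$. With sums over the unordered pairs $x\sim y$, summation by parts gives
\[
  \sum\big((\zeta\phi)(x)-(\zeta\phi)(y)\big)^2
  =-\scal{\zeta^2\phi}{L\phi}+\sum\big(\zeta(x)-\zeta(y)\big)^2\phi(x)\phi(y)\,.
\]
The left side is at least $\frac12\||\nabla\phi|\|_Z^2$, as $\zeta=1$ on the stars of $Z$. On the right, only pixels of $\Sigma$ contribute, and $|\zeta(x)-\zeta(y)|\le1/h$.
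\end{proof}

The third lemma provides a cut. We locate it near a smallest heavy square, as is done for geometric separators \cite{SW,HarPeled}. We then select a light shell by pigeonholing, as in De Giorgi's slicing argument. For $\chi\colon\Omega\to[0,1]$, let $U'$ be the set of pixels on whose star $\chi$ is not identically $0$. Let $U''$ be the set of pixels on whose star $\chi$ is not identically $1$. Then $U'\cup U''=\Omega$, and we call $Z:=U'\cap U''$ the \emph{transition zone}.

\begin{lemma}[Cut]\label{lem:cut}
Let $\mu\colon\Omega\to[0,\infty)$ satisfy $\max\mu<\mu(\Omega)/100$, let $d\in\R^N$, and let $m\ge20$ be an integer. Then there is $\chi\colon\Omega\to[0,1]$ with $\mu(U'),\mu(U'')\le0.99\,\mu(\Omega)$, which is of one of two types.
\begin{enumerate}
\item[(a)] \emph{Thin cut:} $|Z|\le Cm$.
\item[(b)] \emph{Wide cut:} there are an integer $h\ge2$ and a set $\Sigma\subset\Omega$ that contains all pixels within distance $2h$ of $Z$, such that
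\[
  |\nabla\chi|\le\frac Ch\,,\qquad|L\chi|\le\frac C{h^2}\,,\qquad
  \mu(\Sigma)\le\frac{4\mu(\Omega)}m\,,\qquad\|d\|_\Sigma^2\le\frac{4\|d\|^2}m\,.
\]
Moreover, $\Sigma$ is covered by a family $\mathcal Q$ of at most $Cm$ disjoint rectangles in $\Omega$ with at most $h$ pixels per side.
\end{enumerate}
\end{lemma}
\begin{proof}
For $o\in\Z^2$ write $B(o,l):=\{x\in\Omega:|x-o|_\infty\le l\}$. Choose $o$ and an integer $l$, as small as possible, with $\mu(B(o,l))\ge\mu(\Omega)/100$. Then $l\ge1$. The set $B(o,3l)$ is covered by $49$ squares of radius $l-1$, so its mass is less than $\mu(\Omega)/2$. The bounds on $\mu(U')$ and $\mu(U'')$ therefore hold whenever
\begin{equation}\label{eq:sandwich}
  U'\subset B(o,3l)\qquad\text{and}\qquad U''\cap B(o,l)=\varnothing\,.
\end{equation}
If $l<20m$, the indicator function of $B(o,l+1)$ satisfies \eqref{eq:sandwich} and is a thin cut.

Otherwise, set $h:=\lfloor l/(10m)\rfloor\ge\max\{2,l/(20m)\}$. Consider the $m$ disjoint intervals $(l',l'+10h]\subset(l,2l]$ with $l'=l,l+10h,\dots$, and the shells
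\[
  \Sigma=\{x\in\Omega:\ l'<|x-o|_\infty\le l'+10h\}\,.
\]
Each of the two required bounds on $\Sigma$ fails for at most $m/4$ shells. At most four intervals contain one of the numbers $|1-o_i|$, $|N_i-o_i|$, $i=1,2$. We choose an interval that is not excluded for any of these reasons.

Fix a smooth function $\vartheta\colon\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[6,\infty)$. Define
\[
  \chi(x):=\prod_{i=1}^2\vartheta\Big(\frac{|x_i-o_i|-l'}h\Big)\,.
\]
Then \eqref{eq:sandwich} holds, and $l'+4h\le|x-o|_\infty\le l'+6h$ for $x\in Z$. By the choice of the interval, the $i$-th factor is constant within distance one of $x_i=1$ and of $x_i=N_i$. Hence $L\chi$ agrees with the five-point Laplacian of $\chi$ on $\Z^2$, and the bounds on $\nabla\chi$ and $L\chi$ follow from smoothness. Finally, tile $\Z^2$ by squares of $h\times h$ pixels. At most $Cl/h\le Cm$ tiles meet $\Sigma$, and their intersections with $\Omega$ form $\mathcal Q$.
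\end{proof}

\subsection{The generic algorithm}
The only parameter of the algorithm is the size $r$ of an exchange. The initial mask is arbitrary. For example, it may be the output of iPiano.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Pixel exchange with gray value optimization
\begin{itemize}
\item Initialization: Fix $r\ge1$ and a mask $K^0$ with $n$ pixels.
\item Iterations $(i\ge0)$: Select
\[
  K^{i+1}\in\arg\min\big\{e(K):\ |K|=n,\ |K\setminus K^i|\le r\big\}\,.
\]
\end{itemize}
\end{minipage}}
\end{center}

\subsection{Convergence analysis}
We now verify the assumption of Section~\ref{sec:abstract}. The idea is to reverse the sign of half of the sources of $d$ while hardly increasing its norm. The sources may be clustered at many scales, so the two halves are separated by a hierarchy of cuts.

\begin{proposition}\label{prop:split}
The Laplacian $L$ has the splitting property with an absolute constant $\kappa$.
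\end{proposition}
\begin{proof}
If $P=\varnothing$, we take $d^+=d$ and $d^-=0$. Otherwise $|P|\ge2$, since the entries of $Ld$ sum to zero. We normalize $\|d\|^2=p$ and abbreviate $a:=p^{1/4}$ and $\theta:=0.99^{1/8}$.

\medskip\emph{Step 1: A tree of cuts.}
The set $H:=\{x:d(x)^2>\sqrt p\}$ has at most $\sqrt p$ elements. The weight
\[
  \mu:=\one_P+\one_{\Omega\setminus H}\,d^2
\]
satisfies $\mu(\Omega)\le2p$ and $\max\mu\le2\sqrt p$. We build an ordered binary tree in which every node $t$ of depth $j$ carries a region $R_t$ with $\mu(R_t)\le2p\,\theta^{8j}$. The root carries $\Omega$. A node with $\mu(R_t)\le400\sqrt p$ is a leaf. At any other node, we apply Lemma~\ref{lem:cut} to $\one_{R_t}\mu$, to $d$, and to
\[
  m=\big\lceil\sqrt{2p}\,\theta^{4j}\big\rceil\ge20\,.
\]
This gives $\chi_t$, $U_t'$, $U_t''$, $Z_t$, and for a wide cut also $h_t$, $\Sigma_t$, $\mathcal Q_t$. The children $t'$ and $t''$ carry $R_t\cap U_t'$ and $R_t\cap U_t''$. The tree is finite, and the regions of its leaves cover $\Omega$.

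At depth $j$, a thin cut has $|Z_t|\le C\sqrt p\,\theta^{4j}$. A wide cut has
\begin{gather}
  |\mathcal Q_t|+|P\cap R_t\cap Z_t|\le C\sqrt p\,\theta^{4j}\,,\label{eq:count}\\
  \|d\|_{(R_t\cap Z_t)\setminus H}\le Ca\,\theta^{2j}\,,\qquad
  \|d\|_{\Sigma_t}\le Ca\,\theta^{-2j}\,.\label{eq:energy}
\end{gather}

\medskip\emph{Step 2: A balanced partition.}
We use the sliding window argument for splitting a necklace with two colors; see \cite{AW}. Assign every $x\in P$ to a leaf whose region contains it, and list $P$ leaf by leaf from left to right. Consider the windows $A$ of $\lfloor|P|/2\rfloor$ consecutive elements and the numbers $\nu(A)-\frac12\nu(P)$. For the first and the last window, the sum of these numbers has modulus at most $1$. Shifting a window by one position changes its number by at most $2$. Hence some window satisfies $|\nu(A)-\frac12\nu(P)|\le1$.

Give the sign $+1$ to all leaves from that of the first element of $A$ to that of the last one, and the sign $-1$ to the other leaves. Let $P^\pm$ consist of the elements assigned to leaves of sign $\pm1$. Then $P^+$ contains $A$ and at most $800\sqrt p$ further elements. This proves H3.

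Call a node \emph{mixed} if leaves of both signs lie below it. The sign changes at most twice along the leaves, so there are at most two mixed nodes of each depth.

\medskip\emph{Step 3: A smoothed sign function.}
For a leaf $t$, let $\sigma_t$ be its sign, viewed as a constant function. For the other nodes, set
\[
  \sigma_t:=\chi_t\sigma_{t'}+(1-\chi_t)\sigma_{t''}\,.
\]
Let $\sigma\colon\Omega\to[-1,1]$ be the function at the root. For a pixel $x$, let $\mathcal A(x)$ be the set of mixed nodes $t$ with $x\in R_t\cap Z_t$.

We evaluate $\sigma$ on the star of $x$ by descending from the root through nodes with $x\in R_t$. At a node that is not mixed, $\sigma_t$ is constant, and we stop. At a mixed node outside $\mathcal A(x)$, the function $\chi_t$ is identically $0$ or identically $1$ on the star. Then only one child contributes, namely the only one whose region contains $x$. At a node in $\mathcal A(x)$, the regions of both children contain $x$. It follows that
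\begin{equation}\label{eq:multi}
  \sigma=\Phi_x\big((\chi_t)_{t\in\mathcal A(x)}\big)\quad\text{on the star of }x\,,
\end{equation}
where $\Phi_x$ maps the unit cube to $[-1,1]$ and is affine in each variable. Its first and second partial derivatives are thus bounded by $2$ and $4$, respectively. If $\mathcal A(x)=\varnothing$, then on the star of $x$ the function $\sigma$ equals the sign of every leaf whose region contains $x$.

\medskip\emph{Step 4: Reversing the signs.}
Let $W_0$ consist of
\begin{itemize}
\item one arbitrary pixel and the stars of the pixels of $H$;
\item the stars of the pixels of $Z_t$, for every mixed node with a thin cut;
\item the set $P\cap R_t\cap Z_t$ and the corners of the rectangles in $\mathcal Q_t$, for every mixed node with a wide cut.
\end{itemize}
Summing the bounds of Step~1 over the depths gives $|W_0|\le C\sqrt p$. Every $x\in P\setminus W_0$ has $\mathcal A(x)=\varnothing$, so that
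\begin{equation}\label{eq:signs}
  \sigma=\pm1\quad\text{on }P^\pm\setminus W_0\,.
\end{equation}
Let $\phi$ be the unique solution of
\begin{equation}\label{eq:phi}
  \phi=0\ \text{ on }W_0\,,\qquad L^2\phi=\sigma\,Ld\ \text{ outside }W_0\,.
\end{equation}
Set $z:=\|L\phi-\sigma d\|$, and introduce the commutator $\rho:=L(\sigma\phi)-\sigma L\phi$, that is,
\begin{equation}\label{eq:rho}
  \rho(x)=\phi(x)\,(L\sigma)(x)+\sum_{y\sim x}\big(\sigma(y)-\sigma(x)\big)\big(\phi(y)-\phi(x)\big)\,.
\end{equation}
By \eqref{eq:phi}, $\|L\phi\|^2=\scal{\phi}{\sigma Ld}=\scal{L\phi}{\sigma d}+\scal\rho d$. Expanding $z^2$, we arrive at
\begin{equation}\label{eq:identity}
  \|L\phi\|^2+z^2=\|\sigma d\|^2+2\scal\rho d\le p+2\scal\rho d\,.
\end{equation}

\medskip\emph{Step 5: The commutator.}
For every mixed node with a wide cut, define
\[
  X_t^2:=h_t^{-4}\sum_{Q\in\mathcal Q_t}|Q|\max_Q\phi^2\,,\qquad
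  F_t:=\one_{Z_t}\big(h_t^{-1}|\nabla\phi|+h_t^{-2}|\phi|\big)\,.
\]
Let $X$ be the largest $X_t$, or $X:=0$ if there is no such node. We have $\|\phi\|_{\Sigma_t}\le h_t^2X$ and $\|L\phi\|_{\Sigma_t}\le z+\|d\|_{\Sigma_t}$. For a node of depth at most $j$, Lemma~\ref{lem:cacc} and \eqref{eq:energy} therefore give
\begin{equation}\label{eq:F}
  \|F_t\|\le C\sqrt{X^2+X(z+a\theta^{-2j})}\le C\theta^{-j}(X+z+a)\,.
\end{equation}

Consider a pixel with $\rho(x)\ne0$. By \eqref{eq:rho}, its star is not contained in $W_0$, and $\sigma$ is not constant on it. Hence $x\notin H$, and $\mathcal A(x)$ is non-empty and contains only nodes with wide cuts. Let $j$ be the largest depth in $\mathcal A(x)$, so that $|\mathcal A(x)|\le2j+2$. Let $h$ be the smallest width $h_t$ in $\mathcal A(x)$. Taylor's formula for \eqref{eq:multi} and Lemma~\ref{lem:cut}(b) yield
\[
  |\nabla\sigma|(x)\le C(j+1)/h\,,\qquad|L\sigma|(x)\le C(j+1)^2/h^2\,.
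\]
Thus $|\rho(x)|\le C(j+1)^2\sum_tF_t(x)$, where the sum runs over the at most $2j+2$ mixed nodes of depth at most $j$ with a wide cut.

The pixels with a given value of $j$ lie in the sets $(R_t\cap Z_t)\setminus H$ of at most two wide cuts of depth $j$. By the Cauchy--Schwarz inequality, \eqref{eq:energy}, and \eqref{eq:F},
\begin{equation}\label{eq:comm}
  |\scal\rho d|\le C\sum_{j\ge0}(j+1)^3\,a\theta^{2j}\,\theta^{-j}(X+z+a)\le Ca(X+z+a)\,.
\end{equation}

\medskip\emph{Step 6: Absorbing $X$.}
Take a node with $X_t=X$, if there is one. In every $Q\in\mathcal Q_t$ choose a pixel where $|\phi|$ is maximal, and add these pixels to $W_0$. By \eqref{eq:count}, the resulting set $W$ has $|W|\le C\sqrt p$. Let $\psi$ solve \eqref{eq:phi} with $W$ in place of $W_0$.

Since $\psi=0$ on $W$ and $L^2(\phi-\psi)=0$ outside $W$, the vectors $L\psi$ and $L(\phi-\psi)$ are orthogonal. The function $\phi-\psi$ vanishes at the corners of the rectangles in $\mathcal Q_t$ and equals $\phi$ at the added pixels. So Lemma~\ref{lem:sampling} gives $\|L(\phi-\psi)\|^2\ge X^2/4$. Together with \eqref{eq:identity} and \eqref{eq:comm}, this shows
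\[
  \|L\psi\|^2\le p-z^2-\tfrac14X^2+Ca(X+z+a)\le p+Ca^2=(1+C/\sqrt p)\,\|d\|^2\,.
\]
Finally, set $d^\pm:=\frac12(d\pm L\psi)$. The parallelogram identity gives H1. Outside $W$ we have $Ld^\pm=\frac12(1\pm\sigma)Ld$, and H2 follows from \eqref{eq:signs}.
\end{proof}

We fix $C_0:=500\kappa$, with $\kappa\ge1$ from Proposition~\ref{prop:split}.

\begin{theorem}[Stationary masks are nearly optimal]\label{thm:main}
For every image on a rectangular grid, every $r\ge1$, and every $r$-stationary mask $K$ with $n$ pixels,
\[
  e(K)\le e_k\qquad\text{for all integers }1\le k\le(1-C_0/\sqrt r)\,n\,.
\]
\end{theorem}
\begin{proof}
If $r\ge n$, every mask of size $n$ is an $r$-exchange of $K$, and $e(K)=e_n\le e_k$. If $r<n$ and $e(K)>e_k$, Theorem~\ref{thm:abstract} provides an $r$-exchange with a smaller error, which is a contradiction.
\end{proof}

It matters that Theorem~\ref{thm:main} loses nothing in the error. For noisy data, even a factor $1+\eps$ would allow an excess error proportional to $N$. Without such a factor, the usual analysis of the global least squares estimator applies to every stationary mask.

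\begin{corollary}[Denoising]
Let $u^0=\bar u+\xi$, where $\|L\bar u\|_0\le k$, $1\le k\le N/3$, and $\xi$ is centered white Gaussian noise of variance $s^2$. Let $u$ be the reconstruction of any $r$-stationary mask with $2k$ pixels, where $r\ge4C_0^2$. Then
\[
  \mathbb E\,\|u-\bar u\|^2\le48\,s^2k\log(2N/k)\,.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\|u-u^0\|\le\|\xi\|$, and hence $\|u-\bar u\|^2\le2\scal\xi{u-\bar u}$. Therefore $\|u-\bar u\|^2\le4\max_{|K|=3k}\|\xi_K\|^2$, where $\xi_K$ is the orthogonal projection of $\xi$ onto $V_K$. We have $\mathbb E\exp(\|\xi_K\|^2/(4s^2))=2^{3k/2}$. By Jensen's inequality, the expected maximum is at most $4s^2\log\big(2^{3k/2}\binom N{3k}\big)\le12s^2k\log(2N/k)$.
\end{proof}

\subsection{Convergence rate}
It is not necessary to wait for a stationary mask. The level $e_k$ is reached after few exchanges.

\begin{theorem}[Rate and approximation scheme]\label{thm:rate}\
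\begin{enumerate}
\item[(a)] Let $r\le n$ and $1\le k\le(1-C_0/\sqrt r)\,n$. Then Algorithm~1 satisfies, for all $i\ge0$,
\[
  e(K^i)\le e_k+\Big(1-\frac r{32n}\Big)^i e(K^0)\,.
\]
\item[(b)] Let $u^0\ne0$ have integer gray values, and let $0<\eps\le1$ and $1\le k\le N$. Run Algorithm~1 with $n:=\min\{N,\lfloor(1+\eps)k\rfloor\}$ and $r:=\lceil16C_0^2/\eps^2\rceil$. Then
\[
  e(K^i)\le e_k\qquad\text{for all }i>\frac{32n}r\log\big(20N\|u^0\|^2\big)\,.
\]
The time needed is $N^{O(1/\eps^2)}$ times a polynomial in the length of the input.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The errors do not increase, and Theorem~\ref{thm:abstract} applies as long as they exceed $e_k$.

(b) If $n=N$, the error is zero. If $n\le r$, the first iteration finds an optimal mask of size $n\ge k$. Otherwise, $n-k\ge\eps n/2-1$ and $\eps n\ge24$, so that
\[
  k+5\le(1-\eps/4)\,n\le(1-C_0/\sqrt r)\,n\,.
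\]
Part (a) and $e(K^0)\le\|u^0\|^2$ now give $e(K^i)<e_{k+5}+1/(20N)$.

A mask with positive error omits a pixel where $|Lu^0|\ge1$. The rows of $L$ have squared norm at most $20$, so its error is at least $1/20$. If $e_k=0$, it follows that $e(K^i)=0$. If $e_k>0$, we take a solution of \eqref{eq:problem} and correct its worst pixel. This adds at most five sources and shows $e_{k+5}\le(1-1/N)e_k\le e_k-1/(20N)$. In both cases $e(K^i)\le e_k$.

Each iteration inspects $N^{O(r)}$ masks. The error of a mask is computed exactly, in polynomial time, by solving a rational linear system.
\end{proof}

\begin{remark}
Apply part (b) for all $k$ and also try the empty mask. The best of the resulting masks has energy at most $\min_K\frac12e(K)+(1+\eps)\lambda|K|$ in \eqref{eq:penalized}. So the penalized problem is solved up to a factor $1+\eps$ in polynomial time.
\end{remark}

\section{Examples and lower bounds}

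We now construct images which show that the preceding results are sharp in three respects. Small exchanges can fail completely, the order $1/\sqrt r$ is attained, and the additional pixels cannot be avoided in polynomial time unless $\mathrm P=\mathrm{NP}$.

\subsection{A family of test images}
A \emph{king's graph} is a finite set $B\subset\Z^2$ in which two points are adjacent if their distance in the maximum norm is one. For $T\subset B$, let $E(T)$ be the number of edges within $T$. Let weights $w_v\in[1,\frac54]$, $v\in B$, be given.

We identify the vertex $(i,j)$ with the pixel $2(i+j,i-j)+o$, where the offset $o$ has even coordinates. In these pixel coordinates, set
\[
  Y:=B+\{(\pm2,0),(0,\pm2)\}\,,\qquad F:=B\cup Y\,.
\]
The sets $B$ and $Y$ are disjoint, as their coordinate sums differ modulo $4$. We choose $o$ and a square grid $\Omega\supset F$ of odd side length, as small as possible. Then $F$ consists of interior pixels. The test image is
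\begin{equation}\label{eq:test}
  u^0(x):=\begin{cases}
    -w_x&\text{if }x\in B,\\
    0&\text{if $x\in Y$ or $x_1+x_2$ is odd},\\
    30&\text{otherwise}.
  \end{cases}
\end{equation}
We describe a mask by the set $S\subsetneq\Omega$ of pixels that are \emph{not} stored, and write $\bar e(S):=e(\Omega\setminus S)$.

\begin{lemma}\label{lem:test}
With $T:=S\cap B$ and $\lambda_0:=80/99$, the image \eqref{eq:test} satisfies
\[
  \bar e(S)\ge\lambda_0\Big(\sum_{v\in T}w_v^2+\frac{E(T)}{198}\Big)-\frac{|Y\setminus S|}{10}+20\,|S\setminus F|\,.
\]
Equality holds if $S=Y\cup T$ and $T$ is an independent set.
\end{lemma}
\begin{proof}
Let $b:=Lu^0$. Then $b=4w$ on $B$ and $b=0$ on $Y$. Outside $F$ we have $|b|\ge57$. For a pixel with odd coordinate sum, this holds because two of its neighbors have both coordinates odd, and hence the value $30$.

The reconstruction belonging to $S$ is $u_S=u^0-L\phi_S$, where $\phi_S$ is supported in $S$ and solves $(L^2)_{SS}\,\phi_S=b_S$. Thus $\bar e(S)=b_S^\top\big((L^2)_{SS}\big)^{-1}b_S$. The matrix $(L^2)_{FF}$ has diagonal $20$. Its other entries are $1$ for pixels that differ by $(\pm2,0)$ or $(0,\pm2)$, and $0$ otherwise. By diagonal dominance, the inverses of its principal submatrices have norm at most $1/16$, both in the Euclidean norm and in the maximum norm.

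Let $S_0:=S\cap F$. Then $|\phi_{S_0}|\le5/16$, so $|Lu_{S_0}|\ge57-64\cdot\frac5{16}=37$ outside $F$. By the Pythagorean theorem,
\[
  \bar e(S)-\bar e(S_0)=\|u_S-u_{S_0}\|^2\ge\tfrac1{64}\|Lu_{S_0}\|_{S\setminus F}^2\ge20\,|S\setminus F|\,.
\]
Let $S_1:=S_0\cup Y=T\cup Y$. The vector $L^2(\phi_{S_1}-\phi_{S_0})$ vanishes on $S_0$ and has modulus at most $5/4$ on $Y\setminus S$. Hence
\[
  \bar e(S_1)-\bar e(S_0)=\|L(\phi_{S_1}-\phi_{S_0})\|^2\le\tfrac1{16}\cdot\tfrac{25}{16}\,|Y\setminus S|\le\tfrac1{10}|Y\setminus S|\,.
\]

Finally, we eliminate $Y$ from $(L^2)_{S_1S_1}$, whose diagonal blocks for $T$ and for $Y$ are $20\,\Id$. Every vertex is coupled to four pixels of $Y$. Two different vertices share one or two such pixels if they are adjacent in the king's graph, and none otherwise. Let $A$ be the matrix of these numbers on $T$, with zero diagonal. Its row sums are at most $12$. The Schur complement is $20\,\Id-(4\,\Id+A)/20$, so that
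\[
  \bar e(S_1)=\lambda_0\,w_T^\top(\Id-A/396)^{-1}w_T\,.
\]
All terms of the Neumann series are non-negative. Its first two terms give the stated bound, and $A=0$ if $T$ is independent.
\end{proof}

\subsection{Spurious stationary masks}
Part (b) of the next theorem uses a bipartite grid with a slight imbalance between its two sides. This idea is taken from \cite{JM}.

\begin{theorem}[Sharpness]\label{thm:sharp}\
\begin{enumerate}
\item[(a)] For every positive multiple $n$ of $5$, there are an image and a $2$-stationary mask $K$ with $n$ pixels such that $e(K)>e_5$.
\item[(b)] There is an absolute constant $c>0$ with the following property. For every $r\ge1$, there are images and $r$-stationary masks $K$ of arbitrarily large size $n$ such that $e(K)>e_k$ for some $k\le(1-c/\sqrt r)\,n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We claim that there is $l$ with the following property. If $\Omega$ contains the square of radius $l+1$ around $x_0$, and $Ld$ has at most two non-zero entries within distance $l$ of $x_0$, then $|d(x_0)|\le\|d\|/(16n)$. Otherwise, a pointwise limit of normalized counterexamples gives a non-zero $d\in\ell^2(\Z^2)$ whose Laplacian has at most two non-zero entries. The symbol of the Laplacian is of order $|\xi|^2$ at $\xi=0$. Square integrability thus forces the Fourier transform of these two sources to vanish at $0$ together with its gradient. Hence both sources vanish, and $d=0$. This proves the claim.

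Let $v$ be the indicator function of $n/5$ interior pixels with disjoint stars, and let $K=\supp Lv$ be the union of these stars. We place $K$ farther than $l$ from $x_0$ and set $u^0:=v+n\one_{\{x_0\}}$. Then $e(K)\le n^2$ and $e_5\le\|v\|^2=n/5$. For a $2$-exchange $K'$ of $K$ and $u\in V_{K'}$, the claim applies to $d:=u-v$ and gives
\[
  \|u-u^0\|^2\ge n^2+\|d\|^2-\|d\|/8\,.
\]
For $K'=K$ this shows $e(K)\ge n^2-1>e_5$. For $K'\ne K$ we have $|Ld|\ge1$ on $K\setminus K'$. Then $\|d\|\ge1/8$, and so $e(K')\ge n^2\ge e(K)$.

(b) Let $M:=\lceil4\sqrt r\rceil$, and let $t\ge4M$ be a large multiple of $M$. We define a bipartite graph whose sides are disjoint copies of
\[
  I^*:=\{1,\dots,t-1\}^2\,,\qquad I:=\{y\in\{1,\dots,t\}^2:\ M\nmid y_1+y_2\}\,.
\]
We join $x\in I^*$ to $y\in I$ if $y-x\in\{0,1\}^2$. The maps $x\mapsto2x$ and $y\mapsto2y-(1,1)$ realize this graph as a king's graph. The imbalance is $\Delta:=|I^*|-|I|=t^2/M-2t+1\ge t^2/(2M)$.

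Every set $X\subset I^*$ with $|X|\le r$ has at least $|X|$ neighbors. To see this, we may assume by symmetry that $X$ meets at least $\sqrt{|X|}$ columns. Then $X':=X+\{(0,0),(0,1)\}$ has at least $|X|+\sqrt{|X|}$ elements. Decompose $X'':=X'+\{(0,0),(1,0)\}$ into maximal horizontal runs. The last element of each run is not in $X'$, and a run of length $l$ has at most $1+l/M$ elements outside $I$. The number of neighbors is therefore
\begin{equation}\label{eq:hall}
  |X''\cap I|\ge|X'|-|X''|/M\ge|X|+\sqrt{|X|}-4|X|/M\ge|X|\,.
\end{equation}

We add a set $R$ of $\Delta$ isolated vertices. We choose $w=1$ on $I\cup I^*$ and $w^2=199/198$ on $R$. The vertices can be placed so that the image \eqref{eq:test} has $N\le Ct^2$ pixels. Let $K$ be the complement of $S:=Y\cup I\cup R$, and set $\lambda:=\frac{199}{198}\lambda_0$.

Let $S'$ be the complement of an $r$-exchange of $K$, and $T':=S'\cap(I\cup I^*)$. As $1/10\le\lambda\le20$, Lemma~\ref{lem:test} gives
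\[
  \bar e(S')-\lambda|S'|\ge-\lambda|Y|-\frac{\lambda_0}{198}\big(|T'|-E(T')\big)\,,
\]
with equality for $S'=S$. Apply \eqref{eq:hall} to $X:=T'\cap I^*$. Each neighbor of $X$ is either missing from $T'$ or contributes an edge to $E(T')$. Hence $|T'|-E(T')\le|I|$. Since $|S'|=|S|$, the mask $K$ is $r$-stationary.

Now let $S^*:=Y\cup I^*\cup R'$, where $R'\subset R$ has $\lfloor\Delta/200\rfloor$ elements. By the equality case of Lemma~\ref{lem:test},
\[
  \bar e(S)-\bar e(S^*)=\frac{\lambda_0}{198}\big(\Delta-199|R'|\big)>0\,.
\]
The complement of $S^*$ has $|R'|$ pixels fewer than $K$, and $|R'|\ge cN/\sqrt r\ge cn/\sqrt r$ for large $t$. Finally, $n\ge N/2$ tends to infinity with $t$.
\end{proof}

\subsection{Hardness of exact optimization}

\begin{theorem}[NP-completeness]\label{thm:hard}
Given an image, a budget $k$, and a rational number $\tau$, it is NP-complete to decide whether $e_k\le\tau$. This holds even for images with gray values in $\{0,1,31\}$.
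\end{theorem}
\begin{proof}
A mask serves as a certificate, so the problem is in NP. We reduce from the independent set problem in king's graphs.

That problem is NP-hard \cite{Ebadi}. For completeness we give the short argument, which follows \cite{CCJ}. The independent set problem is NP-hard for planar graphs of maximum degree three \cite{GJ}. Such a graph can be drawn in polynomial time in a grid of polynomial size, with the edges as internally disjoint grid paths \cite{Valiant}. We scale the drawing by $10$ and apply $(i,j)\mapsto(i+j,i-j)$ to its lattice points. The result is a king's graph in which every original edge has become a path of even length. On each path, take the midpoint $v$ of one scaled unit segment, which has direction $(1,\pm1)$. Replace $v$ by the two vertices $v+(0,\mp1)$ and $v+(1,0)$. This lengthens the path by one and creates no other adjacency. Every edge is now subdivided by an even number of vertices. Each pair of subdivision vertices raises the independence number by exactly one, which proves the hardness.

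Now let a king's graph $B$ and a number $s\le|B|$ be given. Take the image \eqref{eq:test} with $w\equiv1$, and set $k:=N-|Y|-s$ and $\tau:=\lambda_0s$. The complement $S$ of a mask with $k$ pixels satisfies $|T|=s+|Y\setminus S|-|S\setminus F|$, where $T=S\cap B$. By Lemma~\ref{lem:test},
\[
  \bar e(S)\ge\tau+\frac{\lambda_0}{198}E(T)+\Big(\lambda_0-\frac1{10}\Big)|Y\setminus S|+(20-\lambda_0)\,|S\setminus F|\,.
\]
So $\bar e(S)\le\tau$ implies that $T$ is an independent set of size $s$. Conversely, such a set gives $\bar e(Y\cup T)=\tau$. Adding the constant $1$ to the image changes no error and produces the stated gray values.
\end{proof}

\begin{remark}
For $\eps<1/k$, Theorem~\ref{thm:rate}(b) solves \eqref{eq:problem} exactly. Hence no algorithm with the same guarantee runs in time polynomial in both the input length and $1/\eps$, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Conclusions}
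We have studied the joint choice of the mask and the gray values in diffusion based image compression. Computing an exact optimum is NP-hard. Nevertheless, a mask that is locally optimal for exchanges of $r$ pixels wastes at most a fraction of order $1/\sqrt r$ of its pixels, and this order is attained. Pixel exchange reaches this quality at a linear rate from any initial mask.

The analysis has two parts. An abstract theorem turns a splitting property of the operator into a global descent inequality. For the Laplacian, this property follows from a hierarchy of cuts and two elementary elliptic estimates, without any assumption on the spacing of the sources.

Our constants are large and the search is exhaustive, so Algorithm~1 is not meant as a practical replacement for iPiano. We also make no claim about the surrogate energy \eqref{eq:surrogate}, about masks without gray value optimization, or about the cost of quantizing and coding the data. A natural next question is whether a guarantee of the same kind can be achieved in nearly linear time.

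\end{document}
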